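# Modiles as a description of a distribution: uniqueness under a steep tail and counterexamples without one

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantiles determine a distribution, and so do expectiles when the mean is finite. Yu, Jiang and Ng (2023) introduced a third family, the *modiles*, which minimise an asymmetric 0-1 loss. They showed that modiles reproduce a quantile and an expectile under a two-piece symmetry condition. This paper asks how far the recovery of quantiles and expectiles from modiles can be extended.

We prove that a distribution which is unbounded above, and has modiles at all levels $\tau\ge1/2$ for every bandwidth, is determined by them among all distributions on the line. No density or shape condition is needed. Uniqueness also holds when the tail probability vanishes at a finite endpoint like a power greater than one.

Uniqueness can fail for exponential tails of any rate and for endpoint exponent one. Arbitrarily near any density on $\mathbb R$ with a Lipschitz logarithm there are distinct densities with the same modiles at all levels and bandwidths. All symmetric, strictly U-shaped densities on a given interval also share their modiles. Finally, the full family of modiles determines a long tail up to asymptotic equivalence, whereas modiles with bounded bandwidths do not determine the tail index.

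## 1. Introduction

Quantiles (Koenker and Bassett, 1978) and expectiles (Newey and Powell, 1987) are the two standard tail measures obtained by minimising an asymmetric loss; see Bellini et al. (2014) and Daouia et al. (2018). For a continuous, integrable random variable $Y$ and a level $\tau\in(0,1)$, they solve

$$\frac{P(Y>q_\tau)}{P(Y<q_\tau)}=\frac{1-\tau}{\tau},\qquad \frac{E(Y-\xi_\tau)_+}{E(\xi_\tau-Y)_+}=\frac{1-\tau}{\tau}.\tag{1.1}$$

Neither family loses information, since the distribution can be recovered from either curve.

The mode is associated in a similar way with a 0-1 loss that ignores errors inside a window (Chernoff, 1964; Lee, 1989). Yu et al. (2023) made this loss asymmetric and called its minimiser $\nu_\tau$ the modile. Their Theorem 1 shows that, as the window grows, $\nu_\tau$ solves both equations in (1.1), provided the density satisfies

$$\frac{f_Y(\nu_\tau+x)}{f_Y(\nu_\tau-x)}=\frac{1-\tau}{\tau},\qquad x>0.\tag{1.2}$$

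On this basis they regard modiles as including quantiles and expectiles. Condition (1.2) is restrictive: for $\tau\ne1/2$ it excludes every continuous positive density.

We drop (1.2) and ask whether quantiles and expectiles can be recovered from the modiles by any rule at all. The answer is yes for every distribution with one sufficiently steep tail, however irregular the rest of it may be. Two constructions show where this stops, one at a finite endpoint and one at infinity.

We know of no earlier answer to this question. The symmetric case, the modal interval, has been studied for its elicitability by Dearborn and Frongillo (2020) and Brehmer and Gneiting (2021). Characterisation holds for spatial quantiles (Koltchinskii, 1997) and fails for halfspace depth (Nagy, 2021).

The closest results in method are those of Ephremidze (1996) and Ephremidze and Fujii (2008), who proved that a function or measure on the circle is determined by its one-sided maximal function. There an unknown measure is compared with Lebesgue measure, and the optimal values are observed. Here it is compared with its own translates, and only the locations of the optima are observed. Since the loss is not convex, these locations can jump over whole intervals.

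Section 2 recalls the modile and states the uniqueness theorem. Section 3 gives the counterexamples, and Section 4 shows what can still be recovered under heavy tails. A numerical example and a discussion follow in Sections 5 and 6. All proofs are in the Appendix.

## 2. The modile and its uniqueness property

For bandwidths $h_1,h_2>0$, a $\tau$th modile of $Y$ is any

$$\nu_\tau\in\arg\min_{\theta\in\mathbb R}\{\tau P(Y>\theta+h_2)+(1-\tau)P(Y<\theta-h_1)\}.\tag{2.1}$$

This is definition (2.2) of Yu et al. (2023), on which their first-order condition and estimator are based. The set of minimisers may be empty or contain several points. Two distributions *have the same modiles* if these sets agree for all $\tau,h_1,h_2$.

It is convenient to put $v=(1-\tau)/\tau$, $h=h_1+h_2$ and $a=\theta-h_1$. For a finite measure $\mu$, write $L_\mu(a)=\mu(-\infty,a)$ and $S_\mu(b)=\mu(b,\infty)$. Up to the factor $\tau$, the objective in (2.1) is

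$$R_\mu(a;v,h)=vL_\mu(a)+S_\mu(a+h)=\mu(\mathbb R)-\mu[a,a+h]+(v-1)L_\mu(a).\tag{2.2}$$

Let $M_\mu(v,h)$ be its set of minimisers. For $a\in M_\mu(v,h)$ we call $[a,a+h]$ a *modile window*. We omit subscripts and arguments when they are clear. Three elementary facts will be used.

**(P1)** The function $R_\mu$ is lower semicontinuous, with limits $\mu(\mathbb R)$ at $-\infty$ and $v\mu(\mathbb R)$ at $+\infty$. So every minimiser satisfies $R_\mu(a)\le v\mu(\mathbb R)$, that is,

$$S_\mu(a+h)\le v\,\mu[a,\infty).\tag{2.3}$$

If $v\le1$, a minimiser exists as soon as some $a$ satisfies (2.3).

**(P2)** A window is not a modile window at any level if it has a strictly heavier translate on each side. In the last form of (2.2), use the translate on the right when $v\le1$ and the one on the left when $v\ge1$.

**(P3)** The modiles of $-Y$ at $(1-\tau,h_2,h_1)$ are the negatives of those of $Y$ at $(\tau,h_1,h_2)$.

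Let $\omega\le\infty$ be the upper endpoint of $Y$, and let $S(x)=P(Y>x)$. We call the right tail *steep* if one of the following holds:

- **(S1)** $\omega=\infty$, and $\liminf_{x\to\infty}S(x+\varepsilon)/S(x)=0$ for every $\varepsilon>0$.
- **(S2)** $\omega<\infty$, and $\liminf_{t\downarrow0}t^{-p}S(\omega-t)=0$ for some $p>1$.

Condition (S1) says only that the upper modiles are well defined.

**Proposition 1.** *Let $Y$ be unbounded above. Then (S1) holds if and only if $Y$ has a modile for all $\tau\in[1/2,1)$ and all $h_1,h_2>0$. It holds whenever $Ee^{tY}<\infty$ for all $t>0$.*

Some cases are the following.

(1) Finite normal mixtures, Poisson distributions and Weibull distributions with shape greater than one satisfy (S1).

(2) The Beta$(\alpha,\beta)$ distribution satisfies (S2) when $\beta>1$.

(3) A steep tail stays steep after mixing with an arbitrary distribution on $(-\infty,x]$, where $x<\omega$. That component may be discrete, singular or without moments.

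(4) The right tails of the Laplace, Gamma, Student and Pareto distributions are not steep. The left tail of a Gamma distribution with shape greater than one is steep, in the reflected sense.

**Theorem 1.** *Let $Y$ have a steep right tail. Fix $\tau_0\in(0,1)$ and $\delta_0\ge0$, with $\delta_0=0$ in case (S2). Let $X$ be any random variable such that, for all $\tau\in(\tau_0,1)$ and all $h_1=h_2>\delta_0$, every $\tau$th modile of $Y$ is a $\tau$th modile of $X$. Then $X$ and $Y$ have the same distribution.*

Under (S1), the modiles at high levels and large bandwidths therefore determine every quantile, and every expectile when the mean is finite. The symmetry (1.2) is not needed, and nothing is assumed about the tail of $X$. By (P3), a steep left tail serves equally well if low levels are used.

**Remark 1:** The proof finds two points at which $L$ and $S$ are touched from below by matching power functions. Any such pair of points bounds a modile window. This allows us to hold the right end of a window in the tail while placing its left end near typical points of the distribution. An envelope identity then compares the masses at the two ends.

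## 3. Counterexamples for bounded and heavy-tailed distributions

We begin with a finite endpoint.

**Theorem 2.** *Let $Y$ have an even density on $(-1,1)$ that is strictly increasing on $[0,1)$. If $h_1+h_2<2$, its set of $\tau$th modiles is*

$$\{h_1-1\}\ \text{ for }\tau<\tfrac12,\qquad \{h_1-1,\ 1-h_2\}\ \text{ for }\tau=\tfrac12,\qquad \{1-h_2\}\ \text{ for }\tau>\tfrac12 .$$

*If $h_1+h_2\ge2$, the set is $[1-h_2,\,h_1-1]$ for every $\tau$. Hence all these distributions have the same modiles.*

The class contains the densities proportional to $|x|^k$ for $k>0$, and to $(1-x^2)^{\alpha-1}$ for $0<\alpha<1$. The quadratic density in example (4) of Yu et al. (2023) is a member, up to location and scale. Among tails $S(\omega-t)\sim ct^\alpha$, uniqueness thus always holds for $\alpha>1$ and can fail for each $0<\alpha\le1$. In particular, existence of all modiles is not enough when the support is bounded.

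We next show that (S1) cannot be weakened to exponential decay, however large the rate.

**Theorem 3.** *Let $f$ be a positive density on $\mathbb R$ with $\log f$ Lipschitz. Let $I$ be an open interval and $\varepsilon>0$. There is an infinite-dimensional convex family of positive densities with the following properties.*

*(i) Each member is as smooth as $f$, is proportional to $f$ outside $I$, and lies within $\varepsilon$ of $f$ in $L_1$.*

*(ii) All members have the same modiles.*

*(iii) Two of the members have different quantiles on an interval of levels. If $f$ has a finite mean, these two have different expectiles at every level.*

This applies to Laplace and logistic densities of any scale and to all Student densities. For such tails, no rule recovers quantiles or expectiles from modiles in general.

## 4. What modiles retain for heavy-tailed distributions

The densities of Theorem 3 have a narrow dip. Some departure from strict unimodality is unavoidable.

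**Theorem 4.** *Let $Y$ have a continuous positive density on $\mathbb R$ that increases strictly up to its mode and decreases strictly after it. Any random variable with the same modiles as $Y$ has the same distribution.*

A Student distribution is therefore determined by its modiles, although it is an $L_1$ limit of distributions that are not.

For risk measurement the tail itself matters most. Whether it can be recovered depends on the range of bandwidths used.

**Theorem 5.** *(i) Suppose $X$ and $Y$ have the same modiles. If $0<\eta<1/3$ and $P(|Y|\ge D)\le\eta$, then*

$$P(X>x+2D)\le\frac{P(Y>x)}{1-3\eta}\qquad\text{for all }x.\tag{4.1}$$

*If $Y$ is also long-tailed, meaning that $S(x+t)/S(x)\to1$ for each $t$, then $P(X>x)\sim P(Y>x)$ as $x\to\infty$.*

*(ii) Let $Y$ be unbounded above, with a density whose hazard rate tends to zero, and fix $H<\infty$. There are $x_1,\varepsilon>0$ with the following property. If the distribution function of $X$ agrees with that of $Y$ on $(-\infty,x_1]$, and $X$ has a density with hazard rate at most $\varepsilon$ on $(x_1,\infty)$, then the modiles of $X$ and $Y$ agree for all $\tau$ and all $h_1+h_2\le H$.*

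**Remark 2:** In (ii), the hazard rate $\min(\varepsilon,\alpha/x)$ gives $X$ any prescribed tail index $\alpha>0$. The constant rate $\varepsilon$ gives it an exponential tail. With fixed bandwidths, a Pareto distribution thus shares its modiles at every level with a distribution of infinite mean, and also with one whose moments are all finite.

## 5. Numerical example

Take $f_k(x)=(k+1)|x|^k/2$ on $(-1,1)$ and $h_1=h_2=0.25$. For $\tau>1/2$ the quantile is $(2\tau-1)^{1/(k+1)}$, and the expectile solves

$$(2\tau-1)\Big\{1-\xi-\frac{1-\xi^{k+2}}{k+2}\Big\}=2(1-\tau)\xi .$$

Table 1 shows both changing with $k$ while the modile stays fixed. As $k$ ranges over $(0,\infty)$, the quantile takes every value in $(2\tau-1,1)$.

*Table 1. Three distributions with the same modiles.*

| $k$ | modile, $\tau>1/2$ | $q_{0.6}$ | $q_{0.9}$ | $\xi_{0.6}$ | $\xi_{0.9}$ |
|---|---|---|---|---|---|
| 0.25 | 0.750 | 0.276 | 0.837 | 0.112 | 0.529 |
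| 2 | 0.750 | 0.585 | 0.928 | 0.150 | 0.632 |
| 9 | 0.750 | 0.851 | 0.978 | 0.182 | 0.730 |

## 6. Discussion

Modiles determine the distribution whenever one tail is steep, and they may fail to do so otherwise. The positive result extends to random vectors by the Cramér–Wold theorem. If every nonzero linear combination of the coordinates has a steep tail, the modiles of these combinations determine the joint distribution.

Steepness is not necessary for an individual distribution to be determined, as Theorem 4 shows, and we do not classify all determined distributions. At a finite endpoint we also leave open the boundary case in which $S(\omega-t)/t$ has lower limit zero but (S2) fails. All results concern population modiles.

## Appendix A. Proof of main results

**Proof of Proposition 1.** Condition (S1) gives a solution of (2.3) for all $v$ and $h$, so modiles exist for $v\le1$. Conversely, suppose minimisers $a_v$ exist for all $v\le1$. Then $S(a_v+h)\le vS(a_v-h)$. Since $S>0$ everywhere, $a_v\to\infty$ as $v\to0$, and (S1) follows with $\varepsilon=2h$.

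If (S1) fails, then $S(x+\varepsilon)\ge cS(x)$ for some $c,\varepsilon>0$ and all large $x$. The tail is then bounded below by an exponential function, so $Ee^{tY}=\infty$ for large $t$. ∎

The proof of Theorem 1 uses three lemmas and a common form of (S1) and (S2). A finite measure $\mu$ satisfies condition (A.1) if there are $p>1$ and points $y_n<z_n$ with $z_n-y_n\to0$, $S_\mu(z_n)>0$ and

$$\frac{S_\mu(y_n)}{(z_n-y_n)^p}=o\big(S_\mu(z_n-\varepsilon)\big)\qquad\text{for every }\varepsilon>0.\tag{A.1}$$

Under (S1), choose $x_n$ with $S(x_n+1/n)\le n^{-3}S(x_n)$, and take $p=2$, $y_n=x_n+1/n$ and $z_n=x_n+2/n$. Under (S2), choose $t_n\to0$ with $S(\omega-t_n)=o(t_n^p)$, and take $y_n=\omega-t_n$ and $z_n=\omega-t_n/2$. So every steep tail satisfies (A.1).

**Lemma A.1.** *Let $\mu$ satisfy (A.1). For large $n$ there are points $b_n<z_n$, with $\ell_n=z_n-b_n\to0$, such that (A.1) holds with $b_n$ in place of $y_n$ and*

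$$S_\mu(b_n+s)\ge S_\mu(b_n)\,(1-s/\ell_n)_+^p\qquad\text{for all }s\ge\ell_n-1.\tag{A.2}$$

*Moreover, $M_\mu(v,h)\ne\emptyset$ for all $v\le1$ and $h>0$.*

We call $(b_n,\ell_n)$, or any subsequence of it, a *touching sequence* for $\mu$. It satisfies $0<S_\mu(b_n)=o(\ell_n^p)$.

*Proof.* The function $S_\mu(b)/(z_n-b)^p$ is lower semicontinuous on $[z_n-1,z_n)$ and tends to infinity at $z_n$. Let $b_n$ minimise it. This gives (A.2). The minimum is at most the value at $y_n$, so it is $o(S_\mu(z_n-\varepsilon))$.

If $\ell_n\ge\varepsilon$, the minimum is at least $S_\mu(z_n-\varepsilon)$, which is impossible for large $n$. Hence $\ell_n\to0$. Finally, (A.1) with $\varepsilon=h$ shows that $a=b_n-h$ satisfies (2.3) for large $n$, and (P1) applies. ∎

The next lemma is a case of the envelope theorem (Milgrom and Segal, 2002). We read $[x,a)$ as empty when $a\le x$.

**Lemma A.2.** *Let $\pi$ be a finite measure. Suppose $a(v)\in M_\pi(v,h)$ for $0<v\le v_0$, and put $x=a(v_0)$. Then*

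$$S_\pi(x+h)=\int_0^{v_0}\pi[x,a(v))\,dv.\tag{A.3}$$

*Proof.* The function $U(v)=\inf_aR_\pi(a;v,h)$ is concave, and $0\le U(v)\le v\pi(\mathbb R)$. The number $L_\pi(a(v))$ is a supergradient of $U$ at $v$. It is therefore nonincreasing in $v$, and

$$v_0L_\pi(x)+S_\pi(x+h)=U(v_0)=\int_0^{v_0}L_\pi(a(v))\,dv.$$

Subtract $v_0L_\pi(x)$ and use $L_\pi(a(v))\ge L_\pi(x)$. ∎

**Lemma A.3.** *Let $\mu$ and $\pi$ be finite measures, and let $(b_n,\ell_n)$ be a touching sequence for $\mu$. Suppose that $M_\mu(v,h)\subset M_\pi(v,h)$ for all $v<\bar v$ and $h>h_0$. Here $\bar v>0$ and $h_0\ge0$, with $h_0=0$ if the support of $\mu$ is bounded above. If $S_\pi(b_n)/S_\mu(b_n)\to\psi\in[0,\infty]$, then*

$$\pi[x,\infty)\ge c\,\mu[x,\infty)\qquad\text{for all }x\in\mathbb R\text{ and }0<c<\psi.$$

*Proof.* Suppose not. Then for some $c\in(0,\psi)$, the signed measure $\sigma=c\mu-\pi$ is positive on some half-line $[x_*,\infty)$. Let $\sigma^-$ be its negative part.

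*Step 1: a set of starting points.* We find a bounded set $E$ of outer $\mu$-measure $\beta>0$ such that every $x_0\in E$ satisfies $S_\mu(x_0)>0$ and

$$\sigma[x_0,a)\ge0\ \text{ for all }a>x_0,\qquad \sigma^-[x,x_0)=o\big(\mu[x,x_0]\big)\ \text{ as }x\uparrow x_0.\tag{A.4}$$

We use the rising sun argument of Riesz (1932), on the quantile scale to allow for atoms. Put $\Lambda=\mu+\pi$ and $T=\Lambda(\mathbb R)$, and let $\kappa:(0,T)\to\mathbb R$ be the quantile function of $\Lambda$. Let $\rho=d\mu/d\Lambda\in[0,1]$ and $g=d\sigma/d\Lambda=(1+c)\rho-1$.

The Lipschitz function $\Gamma(u)=\int_u^Tg(\kappa(t))\,dt$ satisfies $\Gamma(L_\Lambda(x))=\sigma[x,\infty)$. Thus $\max\Gamma>0=\Gamma(T)$. Consider the closed set

$$B=\{u\in[0,T]:\Gamma(u)\ge\Gamma(u')\text{ for all }u'\in[u,T]\}.$$

Each value in $[0,\max\Gamma]$ is taken for the last time at a point of $B$. Hence $\int_B|\Gamma'|\ge\max\Gamma>0$. Also $\Gamma'\le0$ almost everywhere on $B$. It follows that $g\circ\kappa>0$ on a subset $B'$ of $B$ with positive Lebesgue measure. We may take $B'$ to lie in a compact subinterval of $(0,T)$ and to consist of Lebesgue points of $\rho\circ\kappa$.

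Let $u_0\in B'$ and $x_0=\kappa(u_0)$. For $a>x_0$ we have $L_\Lambda(x_0)\le u_0\le L_\Lambda(a)$, so

$$\sigma[x_0,a)=g(x_0)\{u_0-L_\Lambda(x_0)\}+\Gamma(u_0)-\Gamma(L_\Lambda(a))\ge0.$$

If $x_0$ is an atom of $\Lambda$, it is an atom of $\mu$, because $\rho(x_0)>1/(1+c)$. The second part of (A.4) is then immediate. Otherwise $u_0=L_\Lambda(x_0)$, and the Lebesgue point property gives

$$\sigma^-[x,x_0)=o(\Lambda[x,x_0)),\qquad \mu[x,x_0)=\{\rho(x_0)+o(1)\}\Lambda[x,x_0).$$

So (A.4) holds in both cases.

The set $\kappa(B')$ has outer $\mu$-measure at least $|B'|/(1+c)$. The set $\{S_\mu=0\}$ is $\mu$-null, since it lies in $(b_n,\infty)$ for every $n$. Removing it from $\kappa(B')$ gives $E$.

*Step 2: a starting point with enough local mass.* Fix $\gamma\in(1,p)$, put $\zeta=\sum_{i\ge1}i^{-\gamma}$, and take $K>\zeta\mu(\mathbb R)/\beta$. For $\ell=\ell_n$ define

$$C_j=[j\ell,(j+1)\ell),\qquad \theta_j=\ell^\gamma+\frac1K\sum_{i\ge1}i^{-\gamma}\mu(C_{j+1-i}).$$

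Call $x\in C_j$ *poor* if $\mu[j\ell,x]\le\theta_j$. The poor points of $C_j$ form an interval of mass at most $\theta_j$. Only $O(1/\ell)$ cells meet $E$, so the poor points in these cells have total mass at most

$$O(\ell^{\gamma-1})+\zeta\mu(\mathbb R)/K.$$

The limit of this bound is less than $\beta$. By Fatou's lemma, there is an $x_0\in E$ that fails to be poor for infinitely many $n$. Fix this point and pass to that subsequence.

Let $y$ be the left end of the cell containing $x_0$, and put $m=\mu[y,x_0]$ and $z=y+2\ell$. We suppress their dependence on $n$. For $x\le x_0$, the interval $[x,x_0]$ meets at most $(z-x)/\ell$ cells. Since $x_0$ is not poor,

$$m>\ell^\gamma,\qquad \mu[x,x_0]\le Km\Big(\frac{z-x}{\ell}\Big)^\gamma\quad\text{for all }x\le x_0.\tag{A.5}$$

*Step 3: a modile window from near $x_0$ to $b_n$.* Consider

$$\Phi(a)=L_\mu(a)+\frac m2\Big(\frac{z-a}{2\ell}\Big)_+^p.$$

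This function is lower semicontinuous and tends to infinity at $-\infty$. For $a>x_0$ it is at least $L_\mu(y)+m$, while $\Phi(y)=L_\mu(y)+m/2$. So $\Phi$ has a global minimiser $x\le x_0$.

Put $r=(z-x)/\ell$, so that $r>1$. The inequality $\Phi(x)\le\Phi(y)$ and (A.5) give

$$2^{-p-1}r^p\le\tfrac12+Kr^\gamma.$$

Since $\gamma<p$, the numbers $r$ are bounded, and hence $x\to x_0$. With $m_0=2^{-p-1}r^{p-1}m$, we obtain

$$m_0>2^{-p-1}\ell^\gamma,\qquad \mu[x,x_0]=O(m_0).\tag{A.6}$$

For every real $s$, the inequality $\Phi(x+s)\ge\Phi(x)$ yields

$$
\begin{aligned}
L_\mu(x+s)-L_\mu(x)&\ge\frac{pm_0}{\ell}\int_0^s\Big(1-\frac{t}{r\ell}\Big)_+^{p-1}dt\\
&\ge\frac{pm_0}{\ell}\int_0^s\Big(1-\frac t\ell\Big)_+^{p-1}dt
=m_0\Big\{1-\Big(1-\frac s\ell\Big)_+^p\Big\}.
\end{aligned}\tag{A.7}
$$

The second inequality uses $r>1$. For $s<0$, both the order of the integrands and the orientation of the integral are reversed.

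Now set $v_0=S_\mu(b_n)/m_0$ and $h=b_n-x$. By (A.6), $v_0\to0$. Since $S_\mu(b_n)\to0$ and $S_\mu(x_0)>0$, we have $b_n>x_0$ eventually. If the support of $\mu$ is unbounded above, then also $b_n\to\infty$. Thus $v_0<\min(\bar v,1)$ and $h>h_0$ for large $n$.

We claim that $x\in M_\mu(v_0,h)$ for large $n$. For $s\ge\ell-1$, adding $v_0$ times (A.7) to (A.2) gives $R_\mu(x+s)\ge R_\mu(x)$. For $s<\ell-1$, (A.2) and (A.6) give

$$R_\mu(x+s)\ge S_\mu(b_n+\ell-1)\ge S_\mu(b_n)\ell^{-p},\qquad R_\mu(x)\le S_\mu(b_n)\{1+2^{p+1}\mu(\mathbb R)\ell^{-\gamma}\}.$$

The first bound exceeds the second for small $\ell$. This proves the claim.

*Step 4: comparison of the two ends.* Choose $a(v)\in M_\mu(v,h)$ for $0<v<v_0$, as Lemma A.1 allows, and put $a(v_0)=x$. These points also belong to $M_\pi(v,h)$. Lemma A.2, applied to both measures, and the first part of (A.4) give

$$cS_\mu(b_n)-S_\pi(b_n)=\int_0^{v_0}\sigma[x,a(v))\,dv\ge-v_0\,\sigma^-[x,x_0).$$

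Divide by $S_\mu(b_n)=v_0m_0$. The right side then tends to zero, by (A.4) and (A.6). Hence $c\ge\psi$, a contradiction. ∎

From now on $P$ and $Q$ also denote the distributions of $Y$ and $X$.

**Proof of Theorem 1.** Put $h_0=2\delta_0$ and $\bar v=\min\{1,(1-\tau_0)/\tau_0\}$. By the hypothesis and Lemma A.1,

$$\emptyset\ne M_P(v,h)\subset M_Q(v,h)\qquad\text{for }v<\bar v,\ h>h_0.\tag{A.8}$$

Choose a touching sequence for $P$ along which $S_Q(b_n)/S_P(b_n)$ converges in $[0,\infty]$. Apply Lemma A.3 to the pair $(P,Q)$ and let $x\to-\infty$. It shows that the limit is at most one.

Put $\mu=P+Q$. Then $S_\mu(b_n)\le3S_P(b_n)$ for large $n$, and $S_\mu\ge S_P$ everywhere. So $\mu$ also satisfies (A.1). Since $R_\mu=R_P+R_Q$, (A.8) gives $M_\mu=M_P\cap M_Q$ in the same range of $(v,h)$.

Choose a touching sequence for $\mu$ along which $S_P/S_\mu\to\psi\in[0,1]$, so that $S_Q/S_\mu\to1-\psi$. Lemma A.3, applied to $(\mu,P)$ and to $(\mu,Q)$, gives

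$$P[x,\infty)\ge\psi\,\mu[x,\infty),\qquad Q[x,\infty)\ge(1-\psi)\,\mu[x,\infty)$$

for all $x$. The sum of these inequalities is an equality, so each is an equality. Thus $P=\psi\mu$ and $Q=(1-\psi)\mu$. Comparing total masses gives $\psi=1/2$ and $P=Q$. ∎

**Proof of Theorem 2.** If $h\ge2$, the objective vanishes exactly when the window covers $[-1,1]$.

Let $h<2$. On $(-1,1-h)$, the window mass $P[a,a+h]$ has derivative $f(a+h)-f(a)$ almost everywhere. This is negative for $a<-h/2$ and positive for $a>-h/2$. Windows that extend beyond the support have less mass than the nearer of the two extreme windows. By symmetry, the mass is therefore maximal exactly at $a=-1$ and $a=1-h$, which settles $v=1$.

For $v<1$, write

$$R(a)=v\{1-P[a,a+h]\}+(1-v)S(a+h).$$

The point $a=1-h$ is the only one that minimises both terms. The case $v>1$ follows from (P3). ∎

**Proof of Theorem 3.** Translate so that $0\in I$, and let $\lambda$ be a Lipschitz constant of $\log f$. Take $\eta>0$ with $[-\eta,\eta]\subset I$ and $e^{6\lambda\eta}<2$, and put $J=[-\eta/2,\eta/2]$. Let $\chi$ be smooth, even and nondecreasing on $[0,\infty)$, with $\chi=1/32$ on $J$ and $\chi=1$ outside $(-\eta,\eta)$. Consider

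$$g=\chi f+\Delta,$$

where $\Delta$ is smooth and supported in $J$, with $\int\Delta=0$ and $|\Delta|<f/32$. Then $0<g\le f$ everywhere and $g\le f/16$ on $J$. The total mass of $g$ does not depend on $\Delta$ and tends to one as $\eta\to0$. Normalising does not change modiles, and it gives (i) for small $\eta$.

We show that no modile window $[a,b]$ of $g$ has an endpoint in $J$. By (P3), it is enough to exclude $a\in J$.

Suppose first that $\chi(b)\le1/2$. Then $b<\eta$, $h<2\eta$, and $g\le f/2$ on $[a,b]$. On $[-3\eta,3\eta]$ the function $f$ varies by a factor less than two. So the windows $[-\eta-h,-\eta]$ and $[\eta,\eta+h]$, on which $g=f$, are both strictly heavier than $[a,b]$. This contradicts (P2).

Suppose next that $\chi(b)>1/2$. The first-order condition $vg(a)=g(b)$ gives $f(b)<vf(a)/8$. Move the window to the left by $2\eta$. The term $vL$ falls by at least

$$v\int_{a-2\eta}^{-\eta}f\ge\frac{v\eta}{2}e^{-2\lambda\eta}f(a),$$

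while the term $S$ rises by at most

$$2\eta e^{2\lambda\eta}f(b)<\frac{v\eta}{4}e^{2\lambda\eta}f(a).$$

Since $e^{4\lambda\eta}<2$, the objective decreases, which is again a contradiction.

Thus the continuous function $R$ has no global minimiser in the compact set $N=J\cup(J-h)$. Its infimum over $\mathbb R$ therefore equals its infimum over $\mathbb R\setminus N$. Outside $N$ it does not depend on $\Delta$. This proves (ii), including the cases in which no modile exists.

For (iii), compare $\Delta=0$ with $\Delta=-\phi'$, where $\phi\ge0$ is a small, nonzero, smooth function supported in $J$. The second distribution function equals the first minus a positive multiple of $\phi$. Hence the quantiles differ on an interval of levels. The expectile of a distribution function $G$ with finite mean is the unique zero of

$$\theta\mapsto\tau\int_\theta^\infty(1-G)-(1-\tau)\int_{-\infty}^\theta G.$$

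The perturbation strictly increases this function at every $\theta$, so every expectile moves. ∎

**Proof of Theorem 4.** Take the mode to be $0$. Fix $a_0<0<b_0$ with $f(a_0)=f(b_0)$. Every nonzero point belongs to such a pair.

For $(a,b)$ near $(a_0,b_0)$, put $v=f(b)/f(a)$ and $h=b-a$. The derivative $vf(t)-f(t+h)$ of $R_P$ is strictly increasing on $[-h,0]$ and vanishes at $t=a$. So $a$ is the unique minimiser on that interval. Outside the interval, unimodality gives

$$R_P(t;v,h)\ge\min\{R_P(-h;1,h),\,R_P(0;1,h)\}-|v-1|.$$

The right side exceeds $R_P(a;v,h)$ at $(a_0,b_0)$, and hence nearby. So there are open intervals $I\ni a_0$ and $J\ni b_0$ such that every $[a,b]$ with $a\in I$ and $b\in J$ is a modile window at $v=f(b)/f(a)$.

These are also modile windows of $Q$. Comparing two of them, $[a,b]$ and $[a+s,b+s]$ with $s>0$, in both directions gives

$$\frac{f(b+s)}{f(a+s)}\,Q[a,a+s)\le Q(b,b+s]\le\frac{f(b)}{f(a)}\,Q[a,a+s).$$

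Divide by $f(b)$ and sum over a fine subdivision. By continuity of $f$,

$$\int_{[a,a+t)}\frac{dQ}{f}=\int_{(b,b+t]}\frac{dQ}{f}\qquad\text{whenever }[a,a+t]\subset I,\ [b,b+t]\subset J.$$

Since $a$ and $b$ vary independently, $dQ/f$ is the same constant multiple of Lebesgue measure on $I$ and on $J$. The two half-lines are connected, so $Q=cP+(1-c)\Pi$, where $0\le c\le1$ and $\Pi$ is the unit mass at $0$.

Suppose $c<1$. Take $v\in(c,1)$, and then $h$ so small that $v\{1-hf(0)\}>c$ and $S_P(h)>vS_P(-h)$. We have $R_Q\le c$ on $[-h,0]$ and $R_Q\ge v\{1-hf(0)\}$ elsewhere. So $R_Q$ has a minimiser in $[-h,0]$. No point of that interval satisfies (2.3) for $P$, a contradiction. Hence $Q=P$. ∎

**Proof of Theorem 5.** (i) We may assume that the right side of (4.1) is less than one. Take $v$ with $S_P(x)/(1-3\eta)<v<1$. Then $x>-D$, and for $h=x+D$,

$$R_P(-D)\le v\eta+S_P(x)<v(1-2\eta).$$

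By (P1) a minimiser $a$ exists. It satisfies $L_P(a)<1-2\eta$, so $a\le D$. Since $a$ is also a minimiser for $Q$, (2.3) gives $S_Q(x+2D)\le S_Q(a+h)\le v$. Letting $v$ decrease proves (4.1).

For the equivalence of tails, apply (4.1) also with $X$ and $Y$ interchanged, use the long-tail property of $Y$, and let $\eta\to0$.

(ii) Choose $D>0$ with $P[-D,D]\ge1/2$, and put $c=1/(4D+2H)$. For $h\le H$, the interval $[-D,D]$ is covered by at most $(2D+H)/h$ windows of length $h$ with left ends at most $D$. One of them, say $[a_0,a_0+h]$, has mass at least $ch$.

Put $\varepsilon=c/4$. Choose $x_2\ge D$ beyond which the hazard rate of $Y$ is at most $\varepsilon$, and put $x_1=x_2+H$. The following argument applies to both $P$ and $Q$.

For $a\ge x_2$ we have $S(a+h)\ge(1-\varepsilon h)S(a)>0$, and the window $[a,a+h]$ has mass at most $\varepsilon h$. If such an $a$ were a minimiser, (2.3) would give $v\ge1-\varepsilon h$. Then (2.2) would give

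$$R(a)-R(a_0)\ge ch-\varepsilon h+(v-1)\{L(a)-L(a_0)\}\ge(c-2\varepsilon)h>0,$$

which is impossible.

So no minimiser lies in $[x_2,\infty)$. On that half-line $R$ is continuous and tends to $v$, and therefore

$$\inf_{a\in\mathbb R}R(a)=\min\Big\{v,\ \inf_{a<x_2}R(a)\Big\}.$$

Since $R_P=R_Q$ on $(-\infty,x_2)$, the two sets of minimisers coincide. ∎
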